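\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathtools,cite}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{asm}{Assumption}
\newtheorem{exm}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Tr}{\operatorname{Tr}}
\allowdisplaybreaks

\title{\LARGE\bf Dimension-free low-rank Kalman--Bucy filters for non-normal systems: near-equilibria of Oja's flow and the Brown measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The rank of a Kalman--Bucy filter based on Oja's flow is usually chosen by counting the unstable eigenvalues of the system matrix $A$. For large non-normal systems, this rule can leave an error that is exponential in the dimension. We obtain dimension-free bounds by allowing a residual $\eta$ in the equilibrium equation of the flow. First, every real matrix with $\|A\|\le1$ is shown to lie within $\eta$ of a real matrix all of whose Schur blocks satisfy a dimension-free resolvent bound. For small $\eta$, the resulting frame gives a low-rank filter with dimension-free error whenever the full filter has one, provided that the coefficients are bounded and the noise is uniformly nondegenerate. Second, for sequences of systems with limiting singular value distributions, we identify the critical rank per state as the Brown measure of the right half-plane, if the imaginary axis has measure zero. Above this rank, the error covariance is $o(\eta^{-2})$ and the stability radius is much larger than $\eta$. Below it, for small $\eta$ and large dimension, every such frame and every constant gain in its range give an error of order at least $\eta^{-2}$ per state and a stability radius below $2\eta$. The frame is defined by an offline nonconvex maximization that does not involve the sensors.
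\end{abstract}

\section{Introduction}

The Kalman--Bucy filter \cite{KB} propagates an $n\times n$ covariance matrix, which is impractical when the state dimension $n$ is large. Bonnabel and Sepulchre \cite{BS} and Yamada and Ohki \cite{YO} developed a low-rank Kalman--Bucy (LRKB) filter, in which Oja's flow \cite{Oja} selects $r$ directions and an $r\times r$ Riccati equation determines the gain along them.

Tsuzuki and Ohki \cite{TO} analyzed this filter for non-symmetric system matrices. They identified the stable equilibria of the Oja flow with the dominant invariant subspace, and concluded that $r$ should be at least the number of unstable eigenvalues. Later work established convergence of the flow from almost every initial frame under a spectral gap \cite{KLS,TO2} and studied its tracking of time-varying subspaces \cite{Ohki}. Nobile and Trigo Trindade \cite{NT} derived the filter as a dynamical low-rank approximation and gave Gronwall-type error bounds when little noise falls outside the selected subspace.

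The eigenvalue rule concerns one system at a time and does not say how the error depends on $n$. For a method intended for large systems, this dependence is essential. Eigenvalues are known to describe large non-normal matrices poorly \cite{TE}. Example \ref{ex:chain} below is a stable transport chain for which the full filter has covariance at most $3I_n$, whereas the LRKB covariance has norm of order at least $2^{n-r}$. Two questions follow. Can the LRKB filter be made reliable uniformly in $n$, without assumptions on spectral gaps or eigenvectors? If so, what replaces the number of unstable eigenvalues?

We answer both questions by using frames that satisfy the equilibrium equation up to a residual $\eta$. Time is scaled so that $\|A\|\le1$. Our results are the following.

\begin{enumerate}
\item Every real $A$ is within $\eta$ of a real matrix $B$ such that every diagonal block of every Schur form of $B$ has resolvent norm at most $10^5/(\eta d^4)$ at distance $d\le1$ from its own spectrum (Theorem \ref{thm:schur}). With complex perturbations the bound is $22/(\eta d)$ (Prop. \ref{prop:complex}).

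\item For small $\eta$, the LRKB filter built on a stable equilibrium of the Oja flow of $B$ has a dimension-free error bound for the original system (Theorem \ref{thm:filter}). We assume bounded coefficients, nondegenerate noise, and a bound on the covariance of the full filter. One frame serves all sensors that satisfy these assumptions, including time-varying ones.

\item For a sequence $A_n$ with Brown measure $\mu$, a rank $\rho n$ with $\rho>\mu(\re z\ge0)$ suffices for the filter to tolerate perturbations much larger than its residual. If $\rho<\mu(\re z>0)$, no frame and no constant gain in its range achieve this. The same threshold separates errors $o(\eta^{-2})$ from errors of order at least $\eta^{-2}$ (Theorem \ref{thm:rank}). Here $n\to\infty$ first and $\eta\to0$ afterwards.
\end{enumerate}

The first result is closest to Davies' approximate diagonalization problem \cite{Dav}. Banks et al. \cite{BKMS} solved it with a complex Gaussian perturbation, obtaining an eigenvector condition number $O(n^{3/2}/\eta)$, and Jain et al. \cite{JSS} treated real perturbations. We bound a weaker quantity but remove the dimension. Qualitative approximation theorems for Hilbert space operators are collected in \cite{Her}. The third result is related to the theorem of \'Sniady \cite{Sn} that small Gaussian perturbations recover the Brown measure \cite{Br}. It is also related to the invariant subspaces of Haagerup and Schultz \cite{HS}, whose normalized dimensions are given by that measure. Those results are tracial, whereas stability of a filter requires estimates in the operator norm.

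Section \ref{sec:pre} describes the filters and the motivating example. Section \ref{sec:oja} constructs the near-equilibria, and Section \ref{sec:err} bounds the estimation error. The rank condition is derived in Section \ref{sec:rank}, and Section \ref{sec:con} concludes the paper.

\paragraph*{Notation}
The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, the singular values are $\sigma_1\ge\sigma_2\ge\cdots$, and $X^\dagger$ is the conjugate transpose. A frame is an element of $\mathrm{St}(r,n):=\{U\in\R^{n\times r}\mid U^\top U=I_r\}$, and $U_\perp$ completes it to an orthogonal matrix. The blocks of $X$ in the basis $[U,U_\perp]$ are written $X_{ij}$; they may be empty when $r\in\{0,n\}$. The stability radius is
\[
\beta(X):=\inf_{\re z\ge0}\sigma_{\min}(zI-X),
\]
which is positive exactly when $X$ is Hurwitz. We put $\D:=\{z\in\C\mid |z|<4\}$, and $\nu$ is the uniform probability measure on $\D$. The Riesz measure of a subharmonic function $u$ is $\Delta u/2\pi$; see \cite{Ran}. Finally, $x^{+}:=\max(x,0)$ and $\log^\pm x:=(\pm\log x)^+$.

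\section{Preliminary: low-rank filtering in large dimensions}\label{sec:pre}

\subsection{Kalman--Bucy filter}

Consider
\begin{align*}
\dot x(t)&=Ax(t)+Gw(t),& y(t)&=C(t)x(t)+v(t),
\end{align*}
where $A,G\in\R^{n\times n}$ and $C(t)\in\R^{p\times n}$ is piecewise continuous. The standard white noises $w,v$ and the initial state $x(0)\sim N(0,I_n)$ are independent. We have whitened the observation noise and scaled time so that $\|A\|\le1$. A filter with gain $L(t)$ is
\begin{equation}\label{eq:filter}
\dot{\tilde x}=A\tilde x+L(y-C\tilde x),\qquad \tilde x(0)=0,
\end{equation}
and its error covariance solves
\begin{equation}\label{eq:V}
\dot V=(A-LC)V+V(A-LC)^\top+GG^\top+LL^\top
\end{equation}
with $V(0)=I_n$. The optimal gain is $\hat L=\hat PC^\top$, where
\[
\dot{\hat P}=A\hat P+\hat PA^\top+GG^\top-\hat PC^\top C\hat P,\quad \hat P(0)=I_n .
\]

\begin{asm}\label{asm}
For some $\kappa\ge1$ and all $t\ge0$, we have $\|C(t)\|\le\kappa$, $\kappa^{-1}I_n\le GG^\top\le\kappa I_n$, and $\hat P(t)\le\kappa I_n$.
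\end{asm}

A bound on $\hat P$ is necessary for any filter to have dimension-free error. It also implies stability, by the following standard argument.

\begin{lem}\label{lem:ric}
Let $\dot P=FP+PF^\top+Q-PC^\top CP$ and $P(0)=I$, where $\|F\|\le1$, $\|C(t)\|\le\kappa$, $Q\ge\kappa^{-1}I$, and $P(t)\le\kappa I$. Then the transition matrix of $F-PC^\top C$ from time $s$ to time $t\ge s$ has norm at most $2\kappa^{3/2}e^{-(t-s)/(2\kappa^2)}$.
\end{lem}

\begin{proof}
The right derivative of $\lambda=\lambda_{\min}(P)$ is at least $\kappa^{-1}-2\lambda-\kappa^2\lambda^2$. This is positive for $0\le\lambda\le1/(4\kappa^2)$, so $P\ge I/(4\kappa^2)$. Along $\dot e=(F-PC^\top C)e$,
\[
\tfrac{d}{dt}\,e^\top P^{-1}e\le-e^\top P^{-1}QP^{-1}e\le-\kappa^{-2}e^\top P^{-1}e .
\]
The claim follows from the two bounds on $P$.
\end{proof}

\subsection{Low-rank filter with a near-equilibrium frame}

The Oja flow of $A$ is $\dot U=(I_n-UU^\top)AU$. We call a frame $U$ an \emph{$\eta$-equilibrium} if
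\[
\|(I_n-UU^\top)AU\|=\|A_{21}\|\le\eta .
\]
As in \cite[Sec. IV]{TO}, the frame is fixed offline. With $A_U:=U^\top AU$, $C_U:=CU$, and $G_U:=U^\top G$, the LRKB filter is \eqref{eq:filter} with
\begin{equation}\label{eq:LRKB}
\begin{aligned}
L&=URC_U^\top,\qquad R(0)=I_r,\\
\dot R&=A_UR+RA_U^\top+G_UG_U^\top-RC_U^\top C_UR .
\end{aligned}
\end{equation}

We say that a gain $L$ is \emph{carried by $U$} if $U_\perp^\top L=0$. In this case, the lower block row of $A-LC$ is $[A_{21},A_{22}]$. Deleting $A_{21}$ leaves a block triangular matrix, whose least singular value is at most that of either diagonal block. Hence, for constant $L$ and $C$, an $\eta$-equilibrium satisfies
\begin{equation}\label{eq:beta}
\beta(A_{22}+aI)\ge\beta(A-LC+aI)-\eta,\qquad a\in\R .
\end{equation}

\begin{exm}\label{ex:chain}
Let $G=C=I_n$ and $A_n=(2S_n-D_n)/4$. Here $S_n$ has ones on the superdiagonal and zeros elsewhere, and $D_n=\mathrm{diag}(1+j/n^2)_{j=1}^n$. Assumption \ref{asm} holds with $\kappa=3$, because $\lambda=\lambda_{\max}(\hat P)$ satisfies $\dot\lambda\le2\lambda+1-\lambda^2$.

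The eigenvalues of $A_n$ are distinct and negative, and the stable equilibrium of rank $r<n$ spans the first $r$ coordinates. For every gain carried by this frame, the covariance of the remaining error tends to the solution of $A_{22}V_{22}+V_{22}A_{22}^\top+I=0$. Testing this equation on a least left singular vector of $A_{22}$ gives $\|A_{22}^{-1}\|\le2\|V_{22}\|$. The upper right entry of $-A_{22}^{-1}$ is at least $2^{n-r+1}/e$. Therefore,
\[
\|V_{22}\|\ge2^{n-r}/e .
\]
Although there is no unstable eigenvalue, a dimension-free error at the stable equilibrium requires $r=n-O(1)$.
\end{exm}

\section{Near-equilibria of the Oja flow}\label{sec:oja}

\subsection{Dimension-free regularization of the Schur form}

For $\eta\in(0,1]$ and $E\in\R^{n\times n}$, define
\begin{equation}\label{eq:J}
\begin{aligned}
J(E):={}&\int\log|\det(zI-A-E)|\,d\nu(z)\\
&-\sum_{i=1}^n\bigl(32\sigma_i(E)/\eta\bigr)^{1/2}.
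\end{aligned}
\end{equation}
The first term rewards spreading the eigenvalues, and the second charges for the perturbation. As in Ekeland's principle \cite{Ek}, we extract information from the absence of a profitable modification.

The first term is the sum, over the eigenvalues of $A+E$, of the continuous function $\lambda\mapsto\int\log|z-\lambda|\,d\nu$. It is at most $n\log(5+\|E\|)$. Thus $J$ is continuous and tends to $-\infty$ as $\|E\|\to\infty$, so it has a maximizer.

A determinant is affine along a rank-one direction. We average along such directions with the Cauchy distribution. A heavy-tailed regularization of a different kind is used in \cite{HS}.

\begin{lem}\label{lem:cauchy}
A standard Cauchy variable $\zeta$ satisfies $\Ex|\zeta|^{1/2}=\sqrt2$ and
\[
\Ex\log|a+\zeta b|\ge\tfrac12\log(|a|^2+|b|^2),\qquad a,b\in\C .
\]
\end{lem}

\begin{proof}
The moment is $\frac2\pi\int_0^\infty\sqrt x\,(1+x^2)^{-1}dx=\sqrt2$. The Poisson formula for the half-plane gives
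\[
\Ex\log|\zeta-\xi|=\tfrac12\log\bigl((\re\xi)^2+(1+|\operatorname{Im}\xi|)^2\bigr),
\]
which is at least $\frac12\log(1+|\xi|^2)$. Take $\xi=-a/b$. The case $b=0$ is immediate.
\end{proof}

A \emph{Schur block} of a real matrix $B$ is a diagonal block of a block upper triangular matrix $O^\top BO$, where $O$ is orthogonal. The matrix $B$ itself is included.

\begin{thm}\label{thm:schur}
Let $A\in\R^{n\times n}$, $\|A\|\le1$, and $\eta\in(0,1]$. Let $E$ maximize $J$, and put $B:=A+E$. Then $\|E\|\le\eta$. Furthermore, every Schur block $B'$ of $B$ satisfies
\begin{equation}\label{eq:res}
\|(zI-B')^{-1}\|\le\frac{10^5}{\eta\,d^4}
\end{equation}
for all $z$ outside its spectrum, where $d:=\min\{1,\operatorname{dist}(z,\operatorname{spec}B')\}$.
\end{thm}

\begin{proof}
All logarithms below have integrable positive parts, so their integrals and expectations may be interchanged.

\emph{Step 1: size of the perturbation.}
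Write $E=\sigma uv^\top+E_0$, where $\sigma uv^\top$ is the leading term of a singular value decomposition. For real $x$, let $E(x):=x\sigma uv^\top+E_0$. This replaces the singular value $\sigma$ by $|x|\sigma$ and leaves the others unchanged. Moreover,
\[
\det(zI-A-E(x))=a(z)+xb(z)
\]
for some polynomials $a$ and $b$. Take $x=\zeta/8$. Lemma \ref{lem:cauchy} and the Cauchy--Schwarz inequality give $\Ex|x|^{1/2}=1/2$ and
\begin{align*}
\Ex\log|a+xb|&\ge\tfrac12\log(|a|^2+|b|^2/64)\\
&\ge\log|a+b|-\tfrac12\log65 .
\end{align*}
By maximality,
\[
0\ge\Ex J(E(x))-J(E)\ge\tfrac12(32\sigma/\eta)^{1/2}-\tfrac12\log65 .
\]
Since $\log65<5$, we obtain $\|E\|=\sigma\le\eta$.

\emph{Step 2: scalar resolvents.}
Let $u,v$ now be arbitrary real unit vectors, let $s>0$, and set $f(z):=v^\top(zI-B)^{-1}u$. Then
\[
\det(zI-B-s\zeta uv^\top)=(1-s\zeta f(z))\det(zI-B).
\]
Rotfel'd's inequality \cite[Thm. IV.2.14]{Bh} states in particular that $X\mapsto\sum_i\sigma_i(X)^{1/2}$ is subadditive. Adding $s\zeta uv^\top$ to $E$ therefore increases the penalty in \eqref{eq:J} by at most $(32s|\zeta|/\eta)^{1/2}$. From $\Ex J(E+s\zeta uv^\top)\le J(E)$ and Lemma \ref{lem:cauchy},
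\begin{equation}\label{eq:scalar}
\int\log^+(s|f|)\,d\nu\le8(s/\eta)^{1/2}.
\end{equation}

\emph{Step 3: Schur blocks.}
Write $B'=Y^\top BY$, where $Y$ consists of the corresponding columns of $O$. Block triangularity gives
\[
(zI-B')^{-1}=Y^\top(zI-B)^{-1}Y
\]
off the finite set $\operatorname{spec}B$. Hence \eqref{eq:scalar} holds for $g(z):=v^\top(zI-B')^{-1}u$, for all real unit vectors $u,v$ of the appropriate size.

Fix $z$ with $|z|\le3$. The open disc of radius $d$ about $z$ lies in $\D$ and has $\nu$-measure $d^2/16$. The function $g$ is holomorphic on this disc, even if $B$ has other eigenvalues there. By the submean inequality,
\[
\log^+(s|g(z)|)\le128\,d^{-2}(s/\eta)^{1/2}.
\]
The choice $s=\eta d^4/4096$ yields $|g(z)|\le4096e^2/(\eta d^4)$. This bounds the norms of both the real and the imaginary part of $(zI-B')^{-1}$. Since $8192e^2<10^5$, \eqref{eq:res} follows. For $|z|>3$, the resolvent has norm at most $1$ because $\|B'\|\le2$.
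\end{proof}

The filter needs only Theorem \ref{thm:schur}. We also record the complex version, which has the best possible power of $d$.

\begin{prop}\label{prop:complex}
For $A\in\C^{n\times n}$ with $\|A\|\le1$ and $\eta\in(0,1]$, there is $B\in\C^{n\times n}$ with $\|B-A\|\le\eta$ whose unitary Schur blocks satisfy \eqref{eq:res} with the right side replaced by $22/(\eta d)$. In particular, $B$ is diagonalizable, and the spectral projection of each eigenvalue has norm at most $22/\eta$.
\end{prop}

\begin{proof}
Maximize \eqref{eq:J} over complex $E$, with the penalty replaced by $4\|E\|_F^2/\eta^2$. Let $\zeta$ be uniform on the unit circle, so that $\Ex\log|a+\zeta b|=\log\max(|a|,|b|)$. Step 1 with $x=\zeta/2$ and $\max(|a|,|b|/2)\ge|a+b|/3$ gives $3\sigma^2/\eta^2\le\log3$. For complex unit vectors, $\Ex\|E+s\zeta uv^\dagger\|_F^2=\|E\|_F^2+s^2$. Thus the right side of \eqref{eq:scalar} becomes $4s^2/\eta^2$. Step 3 with $s=\eta d/8$ gives the bound $8e/(\eta d)$. Consequently, every pole of the resolvent of $B$ is simple, and its residue has norm at most $22/\eta$.
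\end{proof}

\subsection{The selected frame and its rank}

Fix a margin $\delta\in(0,1]$, and let $B$ be as in Theorem \ref{thm:schur}. Let $r_{\eta,\delta}$ be the number of eigenvalues of $B$ with real part greater than $-\delta$. Let $U_{\eta,\delta}$ be a real frame that spans their generalized eigenspaces. If $0<r_{\eta,\delta}<n$, this frame belongs to the stable equilibrium set of the Oja flow of $B$ \cite[Thm. 1]{TO}, which attracts almost every initial frame \cite{TO2}.

\begin{cor}\label{cor:frame}
The frame $U=U_{\eta,\delta}$ is an $\eta$-equilibrium for $A$. With $\gamma:=\delta/10$ and an absolute constant $c$,
\begin{equation}\label{eq:semi}
\|e^{tB_{22}}\|\le c\,\delta^{-4}\eta^{\gamma-1}e^{-\delta t/4},\qquad t\ge0 .
\end{equation}
\end{cor}

\begin{proof}
Since $B_{21}=0$, we have $\|A_{21}\|=\|E_{21}\|\le\eta$. The spectrum of $B_{22}$ lies in $\{|z|\le2,\ \re z\le-\delta\}$. It has distance at least $\delta/2$ from the boundary of the rectangle $[-3,-\delta/2]\times[-3,3]$. Cauchy's formula on this boundary and \eqref{eq:res} give
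\[
\|e^{tB_{22}}\|\le c\,\delta^{-4}\eta^{-1}e^{-\delta t/2}
\]
with $c\ge1$. We also have $\|e^{tB_{22}}\|\le e^{2t}$. Take the geometric mean of these bounds with weights $1-\gamma$ and $\gamma$, and use $-(1-\gamma)\delta/2+2\gamma\le-\delta/4$.
\end{proof}

The residual $\eta$ times the amplification in \eqref{eq:semi} is $O(\eta^\gamma)$. This is what will allow a filter built on an invariant subspace of $B$ to work for $A$.

Next, we compare the selected rank with that of any competing design that has a larger stability margin. The comparison does not involve $n$, so it is informative also when $r\ll n$.

\begin{prop}\label{prop:finite}
Suppose that an $\eta$-equilibrium of rank $r_*$ carries a constant gain $L$ with $\beta(A-LC+2\delta I)\ge3\eta$ for some constant $C$. Then $r_{\eta,\delta}\le31\,r_*/\delta$.
\end{prop}

\begin{proof}
Take blocks with respect to the competing frame. By \eqref{eq:beta} and $\|E\|\le\eta$, we have $\|(zI-B_{22})^{-1}\|\le1/\eta$ for $\re z\ge-2\delta$. Also $\|B_{21}\|\le2\eta$. In this half-plane, the eigenvalues of $B$ are, with multiplicity, the zeros of $\det F$, where
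\[
F(z):=zI-B_{11}-B_{12}(zI-B_{22})^{-1}B_{21}
\]
satisfies $\|F(z)-zI\|\le6$. For $\re\xi\ge0$, put
\[
g(\xi):=\det F(\xi-2\delta)/(\xi+9)^{r_*}.
\]
Then $|g|\le2^{r_*/2}$ and $|g(9)|\ge18^{-r_*}$. The function $g$ has $r_{\eta,\delta}$ zeros $\xi_i$ with $\re\xi_i>\delta$ and $|\xi_i|\le4$. Each satisfies
\[
\Bigl|\frac{9-\xi_i}{9+\bar\xi_i}\Bigr|^2=1-\frac{36\re\xi_i}{|9+\xi_i|^2}\le e^{-36\delta/169}.
\]
Dividing $g$ by the corresponding Blaschke factors and applying the maximum principle gives $18\delta\,r_{\eta,\delta}/169\le r_*\log(18\sqrt2)$. This implies the claim.
\end{proof}

\begin{rem}
The proof of Theorem \ref{thm:schur} compares $E$ only with its rank-one modifications. Suppose that none of them increases $J$ by more than $\delta^2/64$. The same proof then gives $\|E\|\le\eta$ and, for $d\ge\delta/2$, the bound \eqref{eq:res} with an extra factor $e$. This suffices for Corollary \ref{cor:frame}, Prop. \ref{prop:finite}, and Theorem \ref{thm:filter} below. Since $J\le n\log5$ and $J(0)\ge n(\log4-\frac12)$, such a matrix is reached from $E=0$ after at most $64n/\delta^2$ rank-one updates. We do not claim that this offline search is inexpensive.
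\end{rem}

\section{Dimension-free boundedness of the estimation error}\label{sec:err}

We use the following consequence of Gronwall's inequality. If a transition matrix is bounded by $Me^{-\alpha(t-s)}$, then perturbing the coefficient matrix by at most $\eta$ in norm leaves it bounded by
\begin{equation}\label{eq:gron}
Me^{-(\alpha-M\eta)(t-s)} .
\end{equation}

\begin{thm}\label{thm:filter}
For every $\kappa\ge1$ and $\delta\in(0,1]$, there exist $K,\eta_0>0$, depending only on $\kappa$ and $\delta$, with the following property. Let $n$ be arbitrary, $\|A\|\le1$, $0<\eta\le\eta_0$, and $\gamma=\delta/10$. For all $G$ and $C(\cdot)$ that satisfy Assumption \ref{asm}, the LRKB filter \eqref{eq:LRKB} with $U=U_{\eta,\delta}$ satisfies
\begin{equation}\label{eq:upV}
\sup_{t\ge0}\|V(t)\|\le K\eta^{-2+2\gamma}.
\end{equation}
If $C$ is constant, then $L(t)$ converges to a gain $L_\infty$, and
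\begin{equation}\label{eq:upbeta}
\beta(A-L_\infty C)\ge\eta^{1-\gamma}/K .
\end{equation}
\end{thm}

\begin{proof}
All constants in this proof depend only on $\kappa$ and $\delta$.

First, we bound $R$. Let $A^\circ:=A-U_\perp A_{21}U^\top$, so that $A^\circ U=UA_U$ and $\|A^\circ-A\|\le\eta$. The matrix $\tilde P:=URU^\top$ satisfies
\begin{align*}
\dot{\tilde P}&=A^\circ\tilde P+\tilde PA^{\circ\top}+UG_UG_U^\top U^\top-\tilde PC^\top C\tilde P\\
&\le(A^\circ-\hat LC)\tilde P+\tilde P(A^\circ-\hat LC)^\top+\kappa I_n+\hat L\hat L^\top,
\end{align*}
by completing the square. Here $\|\hat L\|\le\kappa^2$. Lemma \ref{lem:ric} for the full filter and \eqref{eq:gron} show that $A^\circ-\hat LC$ is exponentially stable, with uniform constants, when $\eta_0$ is small. Variation of constants therefore gives $R(t)\le K_1I_r$.

Since $G_UG_U^\top\ge\kappa^{-1}I_r$, Lemma \ref{lem:ric} now applies to \eqref{eq:LRKB}, with $\kappa$ replaced by $\max(\kappa,K_1)$. Thus $F_1(t):=A_U-RC_U^\top C_U$ is exponentially stable with uniform constants, and $\|L(t)\|\le\kappa K_1$.

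In the basis $[U,U_\perp]$, the matrix $A-LC$ equals
\[
\begin{bmatrix}F_1(t)&A_{12}-RC_U^\top CU_\perp\\0&B_{22}\end{bmatrix}
-\begin{bmatrix}0&0\\E_{21}&E_{22}\end{bmatrix}.
\]
The upper right block is uniformly bounded. By \eqref{eq:semi} and variation of constants, the transition matrix of the triangular term is at most $K_2\eta^{\gamma-1}e^{-2\alpha(t-s)}$ for some $\alpha>0$. The second term has norm at most $\eta$. Decrease $\eta_0$ so that $K_2\eta_0^\gamma\le\alpha$. By \eqref{eq:gron}, the transition matrix $\Phi$ of $A-LC$ satisfies
\begin{equation}\label{eq:Phi}
\|\Phi(t,s)\|\le K_2\eta^{\gamma-1}e^{-\alpha(t-s)} .
\end{equation}
Integrating \eqref{eq:V} gives \eqref{eq:upV}.

Suppose that $C$ is constant. The stability of $F_1(\cdot)$ implies that $(C_U,A_U)$ is detectable, and $(A_U,G_U)$ is controllable because $G_UG_U^\top>0$. Hence $R(t)$ converges. Letting $s\to\infty$ with $t-s$ fixed shows that \eqref{eq:Phi} also holds for $A-L_\infty C$. Its Laplace transform gives \eqref{eq:upbeta}.
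\end{proof}

Taking $\eta=\eta_0$ gives an error bound that depends on $\kappa$ and $\delta$ alone. No spectral gap or eigenvector condition number enters.

\section{Rank condition for large-scale systems}\label{sec:rank}

\subsection{Brown measure}

We now consider a sequence $A_n\in\R^{n\times n}$ with $\|A_n\|\le1$.

\begin{asm}\label{asm:lim}
For each $z\in\C$, the empirical distribution of the singular values of $A_n-zI$ converges weakly to a probability measure $m_z$.
\end{asm}

Singular values are $1$-Lipschitz in $z$, so every sequence has a subsequence that satisfies Assumption \ref{asm:lim}. For an $m\times m$ matrix $X$, define
\begin{align*}
\ell_\eta(X)&:=\sum_{i=1}^m\log\max(\sigma_i(X),\eta)\\
&\phantom{:}=\max_{0\le j\le m}\bigl(\log\|{\wedge^j}X\|+(m-j)\log\eta\bigr).
\end{align*}
The second expression shows that $z\mapsto\ell_\eta(X-zI)$ is subharmonic. It equals $\log|\det(X-zI)|$ for large $|z|$, so its Riesz measure $\mu^\eta_X$ has total mass $m$.

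As $n\to\infty$, the functions $n^{-1}\ell_\eta(A_n-zI)$ converge locally uniformly. As $\eta\downarrow0$, their limits decrease to
\[
\cL(z):=\int\log\sigma\,dm_z(\sigma).
\]
For $|z|>1$, this function is harmonic and lies between $\log(|z|-1)$ and $\log(|z|+1)$. Thus $\cL$ is subharmonic and locally integrable, and
\[
\mu:=\Delta\cL/2\pi
\]
is a probability measure on the closed unit disc. This is the \emph{Brown measure} \cite{Br} of the sequence. For normal matrices it is the limiting eigenvalue distribution, but in general the two can differ.

Let $k_n(z,t)$ be the number of singular values of $A_n-zI$ in $[0,t]$. We have
\begin{equation}\label{eq:small}
\lim_{t\downarrow0}\limsup_{n\to\infty}\frac{\log(1/t)}{n}\int k_n(z,t)\,d\nu(z)=0 .
\end{equation}
Indeed, by weak convergence and Fatou's lemma, the upper limit in $n$ is at most $\iint_{\sigma\le t}\log(1/\sigma)\,dm_z\,d\nu$. This tends to zero by dominated convergence, because $\int\log^-\sigma\,dm_z\le\log5-\cL(z)$ on $\D$.

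\begin{lem}\label{lem:add}
For $0<\eta\le1/16$, there are functions $h_{n,\eta}\ge0$ on $\D$ with
\[
\lim_{\eta\downarrow0}\limsup_{n\to\infty}\frac1n\int h_{n,\eta}\,d\nu=0
\]
such that the following hold for almost every $z\in\D$.
\begin{enumerate}
\item If $\|B-A_n\|\le\eta$, then
\[
\log|\det(B-zI)|\le n\cL(z)+h_{n,\eta}(z).
\]
\item The blocks of $A_n$ with respect to any $\eta$-equilibrium satisfy
\[
|\ell_\eta(A_{11}-zI)+\ell_\eta(A_{22}-zI)-n\cL(z)|\le h_{n,\eta}(z).
\]
\end{enumerate}
\end{lem}

\begin{proof}
Write $k:=k_n(z,\sqrt\eta)$ and set
\[
h_{n,\eta}:=|\ell_\eta(A_n-zI)-n\cL|+4n\sqrt\eta+k\log(6/\eta).
\]
The limit follows from monotone convergence and \eqref{eq:small}.

Suppose that $\|X-(A_n-zI)\|\le2\eta$. Each singular value then moves by at most $2\eta$. The corresponding term of $\ell_\eta$ changes by at most $\log3$, and by at most $4\sqrt\eta$ if the original singular value exceeds $\sqrt\eta$. Hence
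\begin{equation}\label{eq:pert}
|\ell_\eta(X)-\ell_\eta(A_n-zI)|\le4n\sqrt\eta+k\log3 .
\end{equation}
Since $\log|\det X|\le\ell_\eta(X)$, the first statement follows.

For the second statement, start from $A_n-zI$ and delete its lower left block. In each diagonal block, raise all singular values below $\eta$ to $\eta$. The resulting matrix $X$ is within $2\eta$ of $A_n-zI$, and
\[
\log|\det X|=\ell_\eta(A_{11}-zI)+\ell_\eta(A_{22}-zI).
\]
Block inversion gives $\|X^{-1}\|\le\eta^{-1}+\eta^{-2}\le2\eta^{-2}$. Moreover, $X$ has at most $k_n(z,3\eta)\le k$ singular values below $\eta$. Therefore,
\[
0\le\ell_\eta(X)-\log|\det X|\le k\log(2/\eta).
\]
Combining this with \eqref{eq:pert} completes the proof.
\end{proof}

The next lemma complements the first statement of Lemma \ref{lem:add}. Following the idea of \'Sniady \cite{Sn}, we use a small Gaussian matrix, here as a competitor in \eqref{eq:J}.

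\begin{lem}\label{lem:gauss}
Fix $\eta\in(0,1]$, and let $B_n$ be obtained from $A_n$ by Theorem \ref{thm:schur}. Then
\[
\liminf_{n\to\infty}\frac1n\int\log|\det(B_n-zI)|\,d\nu\ge\int\cL\,d\nu .
\]
\end{lem}

\begin{proof}
Let $W$ have independent real $N(0,1/n)$ entries. For $n\ge2$, the event $\|W\|\le3$ has probability at least $1-e^{-n/2}\ge1/2$ \cite[Thm. II.13]{DS}. Fix $t\in(0,1/6]$ and $z\in\D$, and write $X:=A_n-zI$ and $k:=k_n(z,t)$.

Take the right singular vectors of $X$ for its $k$ smallest singular values. Their real and imaginary parts span a real subspace of dimension $m\le2k$. Let $[O_1,O_2]$ be a real orthogonal matrix whose last $m$ columns $O_2$ span this subspace. By orthogonality and interlacing,
\[
\sigma_i(XO_1)\ge\max(\sigma_{i+m}(X),t),\qquad i\le n-m.
\]
If $\|W\|\le3$, then $\sigma_i((X+t^2W)O_1)\ge(1-3t)\sigma_i(XO_1)$. Thus the logarithm of the volume spanned by the columns of $(X+t^2W)O_1$ is at least
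\begin{equation}\label{eq:vol}
\ell_t(X)-m\log5-6tn .
\end{equation}

To obtain $|\det(X+t^2W)|$, multiply this volume by the distances of the remaining $m$ columns from the spans of their predecessors. Write the distance for the $j$th column from the end as $t^2\sqrt{j/n}\,\xi_j$. Conditionally on the preceding columns,
\[
j\xi_j^2=\|\Pi(a+g)\|^2,
\]
where $a\in\C^n$ is fixed, $g$ is a real standard Gaussian vector, and $\Pi$ is a complex orthogonal projection of rank at least $j$. The real-linear map $g\mapsto\Pi g$ has singular values $s_i$ with $\sum_is_i^2\ge j$. A shift can only decrease the Laplace transform of a squared Gaussian. Hence, for $\lambda>0$,
\[
\Ex e^{-\lambda\xi_j^2}\le\prod_i(1+2\lambda s_i^2/j)^{-1/2}\le(1+2\lambda)^{-1/2}.
\]
Taking $\lambda=x^{-2}$ gives $\Pr(\xi_j\le x)\le2x$, and so $\Ex\log^-\xi_j\le2$.

Conditioning on $\|W\|\le3$ at most doubles this expectation. Using \eqref{eq:vol} and $m!/n^m\ge t^me^{-tn}$, we obtain
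\begin{multline*}
\Ex\bigl[\log|\det(X+t^2W)|\bigm|\|W\|\le3\bigr]\\
\ge\ell_t(X)-7tn-12k\log(1/t).
\end{multline*}
Integrate over $z$, and choose a realization with $\|W\|\le3$ that attains at least the conditional mean of the integral. The penalty of $t^2W$ in \eqref{eq:J} is at most $nt\sqrt{96/\eta}$. By maximality,
\begin{multline*}
\int\log|\det(B_n-zI)|\,d\nu\ge J(t^2W)\\
\ge\int\bigl(\ell_t(A_n-zI)-12k_n(z,t)\log(1/t)\bigr)d\nu\\
-nt\bigl(7+\sqrt{96/\eta}\bigr).
\end{multline*}
Divide by $n$, let $n\to\infty$, and then let $t\downarrow0$ using \eqref{eq:small}.
\end{proof}

\subsection{Critical rank}

For constant $L$ and $C$, let $V_\infty$ be the limit of the solution of \eqref{eq:V}. We set $\Tr V_\infty=\infty$ if $A-LC$ is not Hurwitz. The following lower bound is a regularized form of Bode's sensitivity integral \cite{FL}.

\begin{prop}\label{prop:bode}
Let $GG^\top\ge\kappa^{-1}I_n$, let $C$ be constant, and let $L$ be a constant gain carried by an $\eta$-equilibrium $U$. Then
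\[
\eta^2\Tr V_\infty\ge\frac2\kappa\int(\re z)^+\,d\mu^\eta_{A_{22}}(z).
\]
\end{prop}

\begin{proof}
We may assume that $F:=A-LC$ is Hurwitz. Put $N(z):=(zI-F)^{-1}U_\perp$, $N_1:=U^\top N$, $N_2:=U_\perp^\top N$, and $Z:=A_{21}N_1$. Since $U_\perp^\top F=U_\perp^\top A$,
\[
(zI-A_{22})N_2=I+Z .
\]
The function
\[
u(z):=\ell_\eta(A_{22}-zI)+\log|\det N_2(z)|-\re\Tr Z(z)
\]
is subharmonic near the closed right half-plane. Its Riesz measure $\mu_u$ dominates $\mu^\eta_{A_{22}}$ there. From $\max(\sigma,\eta)^2\le\sigma^2+\eta^2$ and $\log\det M\le\Tr(M-I)$ for $M\ge0$,
\begin{align*}
u&\le\tfrac12\log\det\bigl((I+Z)^\dagger(I+Z)+\eta^2N_2^\dagger N_2\bigr)-\re\Tr Z\\
&\le\tfrac12\|Z\|_F^2+\tfrac12\eta^2\|N_2\|_F^2\le\tfrac12\eta^2\|N\|_F^2 .
\end{align*}

For large $|z|$, we have $Z=O(|z|^{-2})$ and $u=\re(\log\det(I+Z)-\Tr Z)$. Thus $u$ is harmonic there, with $u=O(|z|^{-4})$ and $\nabla u=O(|z|^{-5})$. Apply Green's identity to $u$ and $\re z$ on the right half-plane. It gives
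\[
\int(\re z)^+d\mu_u=\frac1{2\pi}\int_{\R}u(i\omega)\,d\omega .
\]
For nonsmooth $u$, this follows by radial mollification, using weak convergence on the left and monotone convergence on the right. Finally, Parseval's identity and $GG^\top\ge\kappa^{-1}I_n$ give
\[
\frac1{2\pi}\int_{\R}\|N(i\omega)\|_F^2\,d\omega\le\kappa\Tr V_\infty .
\]
Combining the last three displays proves the claim.
\end{proof}

We can now state the rank condition.

\begin{thm}\label{thm:rank}
Let $\|A_n\|\le1$, let Assumption \ref{asm:lim} hold with Brown measure $\mu$, and fix $\kappa\ge1$ and $\rho\in[0,1]$. In each of the following cases, there are positive constants $\gamma,K,\eta_0$ such that the conclusion holds for every $\eta\in(0,\eta_0]$ and all $n\ge n_0(\eta)$.
\begin{enumerate}
\item Suppose that $\rho>\mu(\re z\ge0)$. Then $A_n$ has an $\eta$-equilibrium of rank at most $\rho n$ whose LRKB filter satisfies
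\[
\sup_{t\ge0}\|V(t)\|\le K\eta^{-2+2\gamma}
\]
for all $G$ and $C(\cdot)$ obeying Assumption \ref{asm}. For constant $C$, it also satisfies $\beta(A_n-L_\infty C)\ge\eta^{1-\gamma}/K$.

\item Suppose that $\rho<\mu(\re z>0)$. Let $GG^\top\ge\kappa^{-1}I_n$, and let $C$ be any constant matrix. Then every constant gain $L$ carried by an $\eta$-equilibrium of rank at most $\rho n$ satisfies
\[
\frac1n\Tr V_\infty\ge\frac{\eta^{-2}}{K},\qquad\beta(A_n-LC)<2\eta .
\]
\end{enumerate}
\end{thm}

\begin{proof}
For the first statement, choose $\delta\in(0,1]$ with $\mu(\re z\ge-\delta)<\rho$. Choose $\varphi\in C_c^\infty(\D)$ with $0\le\varphi\le1$ and $\int\varphi\,d\mu<\rho$, equal to one on $\{|z|\le2,\ \re z\ge-\delta\}$. With $B_n$ as in Lemma \ref{lem:gauss}, put
\[
q_n(z):=n^{-1}\log|\det(B_n-zI)|-\cL(z).
\]
Lemma \ref{lem:add} gives $q_n^+\le h_{n,\eta}/n$, and Lemma \ref{lem:gauss} gives $\liminf_n\int q_n\,d\nu\ge0$. Since $|q_n|=2q_n^+-q_n$,
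\[
\lim_{\eta\downarrow0}\limsup_{n\to\infty}\int|q_n|\,d\nu=0 .
\]
The Riesz measure of $\log|\det(B_n-zI)|$ counts the eigenvalues of $B_n$. Therefore,
\begin{align*}
\frac{r_{\eta,\delta}}n&\le\frac1n\sum_i\varphi(\lambda_i(B_n))\\
&\le\int\varphi\,d\mu+8\|\Delta\varphi\|_\infty\int|q_n|\,d\nu<\rho
\end{align*}
for small $\eta$ and large $n$. Corollary \ref{cor:frame} and Theorem \ref{thm:filter} give the remaining assertions.

For the second statement, choose $\theta,b>0$ and $\varphi\in C_c^\infty(\D)$, supported in $\{\re z>\theta\}$, with $0\le\varphi\le1$ and $\int\varphi\,d\mu\ge\rho+2b$. Take any $\eta$-equilibrium of rank at most $\rho n$. The second statement of Lemma \ref{lem:add} gives
\begin{multline*}
\int\varphi\,d\mu^\eta_{A_{11}}+\int\varphi\,d\mu^\eta_{A_{22}}\\
\ge n(\rho+2b)-8\|\Delta\varphi\|_\infty\int h_{n,\eta}\,d\nu .
\end{multline*}
The measure $\mu^\eta_{A_{11}}$ has total mass at most $\rho n$. Hence, for small $\eta$ and large $n$, uniformly over these frames,
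\begin{equation}\label{eq:mass}
\mu^\eta_{A_{22}}(\re z>\theta)\ge bn .
\end{equation}
Proposition \ref{prop:bode} now gives $\eta^2\Tr V_\infty\ge2\theta bn/\kappa$.

If $\beta(A_n-LC)\ge2\eta$, then $\beta(A_{22})\ge\eta$ by \eqref{eq:beta}. In that case $\ell_\eta(A_{22}-zI)=\log|\det(A_{22}-zI)|$ is harmonic in the right half-plane, which contradicts \eqref{eq:mass}.
\end{proof}

An exact equilibrium is an $\eta$-equilibrium for every $\eta$. We therefore obtain a necessary condition for the steady-state filter of \cite{TO}.

\begin{cor}
Under the hypotheses of the second statement of Theorem \ref{thm:rank}, $n^{-1}\Tr V_\infty\to\infty$ for any sequence of constant gains carried by exact equilibria of rank at most $\rho n$.
\end{cor}

We return to Example \ref{ex:chain}. There, $A_n$ differs from a circulant matrix by a rank-one term and a term of vanishing norm, neither of which affects $m_z$. Thus $\mu$ is uniform on the circle with center $-1/4$ and radius $1/2$, and the critical rank is $n/3$, although no eigenvalue is unstable. For $-A_n$, all $n$ eigenvalues are unstable, but the critical rank is $2n/3$. Counting eigenvalues can therefore err in either direction by a fixed fraction of the dimension.

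\section{Conclusion}\label{sec:con}

We showed that a small, suitably chosen residual in the equilibrium equation of the Oja flow gives the LRKB filter a dimension-free error bound, under Assumption \ref{asm} and for arbitrary non-normal $A$ with $\|A\|\le1$. In the large-system limit, the rank at which the filter becomes robust to its own residual is determined by the Brown measure.

Several questions remain. The constants in Theorem \ref{thm:filter} are large, and a matrix-free construction of the frame would be needed for very large systems. The converse in Theorem \ref{thm:rank} concerns constant gains and the scale $\eta^{-2}$; it does not exclude a larger error that stays bounded in $n$ for fixed $\eta$. Finally, the range $\mu(\re z>0)\le\rho\le\mu(\re z\ge0)$, which is a single point unless the imaginary axis has positive Brown measure, is not covered.

\end{document}
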